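# Vertiport Planning with a Discretization That Does Not Grow with the Number of Origin–Destination Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** ***Problem definition:*** Wang, Jacquillat, and Vaze (2022) certify near-optimal vertiport networks by discretizing the demand function of every origin–destination (O-D) pair. We ask whether the discretization has to grow with the number of pairs. ***Academic/practical relevance:*** It does for every relaxation that treats the pairs' demand functions separately. ***Methodology:*** We discretize the service levels that the pairs share and convexify their routing choices. We assume that demand is continuous and monotone and that traffic shares can be lowered freely. The tolerance is a fraction $\eta$ of the total fare value of demand. ***Results:*** With at most $B$ vertiports, at most $2B^2$ local conditions certify near-optimality. Our bounds on iterations, breakpoints, and integer variables do not depend on the number of pairs. For fixed $B$, under logit or distributionally robust demand, the running time is $(1/\eta)^{B^2+O(1)}$ times a polynomial in the input size, provided that no pair holds more than a fraction $\eta/(8B^2)$ of the fare value. Under the Exponential Time Hypothesis, this exponent is optimal up to a constant factor. ***Managerial implications:*** The worst-case cost of accuracy is governed by the number of vertiports built. Finer demand zoning has only a polynomial cost.

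**Keywords:** urban aerial mobility • adaptive discretization • optimality certificates • computational complexity

## 1. Introduction

An urban aerial mobility operator serves many travel markets through a few vertiports. Supply and demand depend on each other: busier routes fill aircraft sooner, and shorter waits attract more passengers. This feedback makes network planning nonconvex.

Wang, Jacquillat, and Vaze (2022), henceforth WJV, address it by adaptive discretization. Their Theorem 1 turns the solution of a relaxed model into an $\varepsilon$-optimal plan if, for *every* O-D pair, the traffic share lies within $K\varepsilon$ of the breakpoint below it. They also state that inserting midpoints converges in $O(1/\varepsilon)$ iterations, without specifying the dependence on the number $m$ of pairs. Their relaxed model has one grid per pair and one binary variable per pair and route. Since $m$ is quadratic in the number of demand zones, these quantities grow quickly as the data become finer.

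This paper removes $m$ from the guarantee. Let $C$ be the revenue from serving all demand, let $\eta=\varepsilon/C$, and let $B$ bound the number of vertiports built. We assume continuous monotone demand and traffic shares that can be lowered freely, as in the WJV model.

The first contribution is a stronger certificate (Theorem 1). It has at most $2B^2$ local conditions in place of $m$. We prove it in a general model, where it also contains the WJV guarantee as a special case. No relaxation that treats the demand functions separately can have a number of breakpoints independent of $m$, even with two vertiports (Proposition 1).

The second contribution is an algorithm whose iterations, breakpoints, and integer variables are bounded independently of $m$ (Theorem 2). For the generic model of WJV, the analysis shows that midpoint insertion needs $O(\eta^{-1}\log(2/\eta))$ iterations, with an absolute constant. This rate is sharp for that rule (Proposition 3).

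The third contribution concerns running time under either WJV demand function. For fixed $B$ and no large O-D pair, the dependence on accuracy is $(1/\eta)^{B^2+O(1)}$ (Theorem 3). Under the Exponential Time Hypothesis (ETH), every algorithm that is polynomial in the input size needs an exponent of order $B^2$ (Theorem 4).

## 2. Literature Review

One line of work refines mixed-integer relaxations around their own solutions. It includes time discretization (Boland et al. 2017) and piecewise relaxations of nonlinear functions (Nagarajan et al. 2019, Burlacu et al. 2020, Contardo and Ngueveu 2021). The closest iteration bound is that of Grübel et al. (2023, Theorem 3.7). It concerns approximate feasibility for Lipschitz equations and is a sum over all nonlinear functions. Monotonicity lets us obtain exact feasibility and a bound that does not count the functions. Polyblock methods also exploit monotonicity (see Rashwan 2026), but their outer approximations can grow exponentially with the dimension.

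A second line studies networks with service-dependent demand. Domínguez-Bravo et al. (2024) model congestion and demand by step functions in hub location. Hansen and Lusby (2026) develop a heuristic for flows with logit demand. We know of no earlier certificate for the WJV model whose discretization is independent of $m$, and of no earlier tight running-time exponent.

Our proofs use several known ideas:

- Discretizing only a few shared variables is the principle of low-rank nonconvex optimization (Konno et al. 1997).
- Convexifying many weakly coupled blocks leaves few of them fractional. This is the Shapley–Folkman argument (Aubin and Ekeland 1976, Udell and Boyd 2016).
- Treating large items exactly and small ones by linear programming goes back at least to Frieze and Clarke (1984).
- Our formulation uses the hull description of Balas (1998) and a logarithmic encoding (see Vielma and Nemhauser 2011).
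- Logarithmic cumulative error under interval refinement appears in online learning (Mao et al. 2018).
- The lower bound distributes a formula over a small constraint network, in the spirit of Marx (2010).

## 3. Background and Assumptions

We restate the WJV model with its auxiliary variables eliminated.

**Supply.** The operator opens at most $B$ vertiports from a set $\mathcal N$. Taking $B=|\mathcal N|$ imposes no limit. Each open vertiport $i$ receives a capacity $Q_i$ from a menu of at most $H$ values and a reliability $\rho_i\in\{\rho_s:s\in\mathcal S\}\subset(0,1)$. The fleet size $\Gamma$ is an integer.

Between open vertiports, $\chi_{ij}$ is the passenger flow and $\varphi_{ij}\ge0$ is the repositioning flow. With $n\ge1$ passengers per flight, the flight rate is $v_{ij}=\rho_i\chi_{ij}/n+\varphi_{ij}$. Flying times $t^f_{ij}$ are positive. The balance, fleet, capacity, and charging constraints are

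$$
\begin{gathered}
\sum_j v_{ij}=\sum_j v_{ji},\qquad
\sum_i\frac{\rho_i}{1-\rho_i}+\sum_{i,j}t^f_{ij}v_{ij}\le\Gamma\le\sum_iQ_i,\\
\rho_i^{Q_i+1}\le0.05,\qquad
\frac{b^{\rm dpt}}{b^{\rm chg}}\sum_jt^f_{ij}v_{ij}\le\frac{\rho_i}{1-\rho_i}.
\end{gathered}\tag{1}
$$

The supply cost is the construction cost plus linear costs in $\Gamma$ and $v$.

**Demand.** A *market* is an O-D pair $k=(o,d)$ with demand $D_k>0$ and fare $p_k\ge0$. Let $c_k=p_kD_k$ and $C=\sum_kc_k>0$. Ground times are denoted by $t^g$ and ground fares by $q$. Including detours and pooling, the trip through $(i,j)$ takes

$$
T_{kij}=t^g_{oi}+\rho_i(t^f_{ij}+t^g_{jd})+(1-\rho_i)t^g_{id}+\frac{n-1}{\chi_{ij}+\varepsilon_0},\tag{2}
$$

where $\varepsilon_0>0$ is a small parameter. The operator assigns a fraction $\pi_{kij}\in[0,1]$ of market $k$ to each open route, so that $\chi_{ij}=\sum_kD_k\pi_{kij}$. The market's trip time $\tau_k$ is at least $T_{kij}$ whenever $\pi_{kij}>0$. Its traffic share satisfies

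$$0\le\alpha_k\le\sum_{i,j}\pi_{kij},\qquad \alpha_k\le F_k(\tau_k).\tag{3}$$

The multinomial logit (MNL) and distributionally robust (DRO) demand functions are, respectively,

$$
F_k(\tau)=\frac1{1+e^{p_k-q_{od}+b(\tau-t^g_{od})}},\qquad
F_k(\tau)=\frac{\tilde\tau^2}{1+\tilde\tau^2}\ \text{ with }\ \tilde\tau=\frac{\max\{0,1-\mu_k-\tau/t^g_{od}\}}{\sigma_k},
$$

where $b,\sigma_k>0$. Profit equals $\sum_kc_k\alpha_k-\sum e_{kij}\pi_{kij}$ minus the supply cost. Here $e_{kij}=D_k[q_{oi}+\rho_iq_{jd}+(1-\rho_i)(q_{id}+c^P_{id})]$, and $c^P_{id}$ is the penalty for an unserved passenger.

**Conventions.** The DRO function is the value of the infimum in WJV's Equation (23). A route that is too slow thus yields a zero share but is not prohibited, and we put no sign restrictions on their auxiliary service and detour variables. The inequality $\alpha_k\le\sum\pi_{kij}$ is their Equation (8). Our upper bounds rely on its being an inequality.

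## 4. Planning Model with Shared Links

The algorithm needs only part of this structure. Consider $m$ markets and a finite set $\mathcal L$ of *links*. Market $k$ may use the links in $\mathcal L_k\subseteq\mathcal L$. Link $\ell$ has an activity indicator $w_\ell\in\{0,1\}$, a service level $x_\ell\in[\underline x_\ell,\overline x_\ell]$, and a flow $\chi_\ell$. These variables and the supply cost $u$ range over an arbitrary compact set $\mathcal X$, in which at most $r\ge1$ links are active at once. We study

$$
\begin{aligned}
[M^*]\qquad\max\quad&\sum_kc_k\alpha_k-\sum_{k,\ell}e_{k\ell}\pi_{k\ell}-u\\
\text{s.t.}\quad&(w,x,\chi,u)\in\mathcal X,\qquad \chi_\ell=\sum_kD_k\pi_{k\ell},&&(4)\\
&0\le\pi_{k\ell}\le w_\ell,\qquad 0\le\alpha_k\le\sum_\ell\pi_{k\ell},&&(5)\\
&\alpha_k\le g_{k\ell}(x_\ell)\quad\text{whenever }\pi_{k\ell}>0.&&(6)
\end{aligned}
$$

All index pairs satisfy $\ell\in\mathcal L_k$. Each $g_{k\ell}$ is continuous and nondecreasing, with values in $[0,1]$. We assume that $[M^*]$ is feasible and write $Z^*$ for its optimum. Define

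$$G_\ell=\sum_{k:\,\ell\in\mathcal L_k}c_kg_{k\ell},\qquad V_\ell=G_\ell(\overline x_\ell)-G_\ell(\underline x_\ell)\le C,\qquad V=\sum_\ell V_\ell .$$

**The vertiport model.** A link is a triple $(i,j,s)$, active when $i$ and $j$ are open and $\rho_i=\rho_s$. Set $x_\ell=\chi_\ell\in[0,\sum_kD_k]$, and let $g_{k\ell}$ be $F_k$ composed with (2). Because $F_k$ is nonincreasing, eliminating $\tau_k$ gives (6). We can take $r=B^2$, and $V\le|\mathcal N|^2|\mathcal S|\,C$. The set $\mathcal X$ has a mixed-integer linear description with no variable indexed by a market.

**The generic model.** WJV state their algorithm for a "tractable part" together with constraints $\alpha_k\le f(\tilde\tau_k)$. Suppose that the tractable part is compact, has $\alpha\in[0,1]^m$, and remains feasible when $\alpha$ is lowered. Suppose also that $f$ is continuous and nondecreasing, with values in $[0,1]$.

Give each market one private, always active link, with $x_k=\tilde\tau_k$, $g_{kk}=f$, $D_k=1$, and $e_{kk}=0$. Let $\mathcal X$ be the tractable part with $\chi$ in place of $\alpha$. This is an equivalent instance of $[M^*]$, with $r=m$ and $V\le C$.

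## 5. Adaptive Discretization Algorithm

All proofs are in the appendix.

### 5.1. General Principles

A *market-by-market relaxation* of the vertiport model replaces each planar set $\{(\tau_k,\alpha_k):0\le\alpha_k\le F_k(\tau_k)\}$ by a superset and keeps the other constraints. Here $\tau_k$ ranges over an interval that contains the market's route times at all feasible flows. This class includes the relaxed models of WJV and piecewise linear relaxations of $F_k$.

**Proposition 1.** *For every $m$ and either demand function, there is an instance with two candidate vertiports and $m$ paying markets with the following property. Every market-by-market relaxation with value at most $Z^*+C/8$ uses a nonconvex set for more than $m/2$ markets.*

Each such market needs a breakpoint, so better placement of breakpoints cannot remove the dependence on $m$. We make two structural changes. Breakpoints are placed on links, where they serve all markets at once. Route choices are convexified, and a market's discrete choice is restored only when a solution shows that it matters.

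### 5.2. Discretized Relaxed Model

Divide each interval $[\underline x_\ell,\overline x_\ell]$ into finitely many closed *cells*. The *weight* of a cell $[x^-,x^+]$ is $G_\ell(x^+)-G_\ell(x^-)$. Let $A$ be the total number of cells, and let $\mathcal E$ be a set of *exact* markets.

The relaxed model $[M_R]$ selects a cell $[x^-_\ell,x^+_\ell]\ni x_\ell$ for each active link. Given this selection, let $S_k$ be the set of $(\alpha_k,\pi_k)$ that satisfy (5) and

$$\alpha_k\le g_{k\ell}(x^+_\ell)\quad\text{whenever }\pi_{k\ell}>0.$$

The model keeps the objective and (4). It requires $(\alpha_k,\pi_k)\in S_k$ for $k\in\mathcal E$ and $(\alpha_k,\pi_k)\in\operatorname{conv}S_k$ for $k\notin\mathcal E$. Its value is $Z_R$. A market is *split* in a solution if $(\alpha_k,\pi_k)\notin S_k$.

**Proposition 2.**

*(i) $Z_R\ge Z^*$.*

*(ii) Model $[M_R]$ can be written by adding to $\mathcal X$ a linear system of size polynomial in $m$ and $A$, with at most $A+|\mathcal E|\lceil\log_2(A+1)\rceil$ binary variables.*

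*(iii) One linear program converts any optimal solution into an optimal solution with at most $r$ split markets.*

We call a solution as in (iii) *basic*. For vertiports, $[M_R]$ is a mixed-integer linear program. The conic pooling constraints are absorbed into the functions $g_{k\ell}$, and the binary matching variables disappear.

### 5.3. Optimality Certificate

We repair a relaxed solution by keeping all supply decisions and flows and lowering each share to

$$\hat\alpha_k=\min\big(\{\alpha_k\}\cup\{g_{k\ell}(x_\ell):\pi_{k\ell}>0\}\big).$$

**Theorem 1.** *Under the assumptions of Section 4, take a basic optimal solution of $[M_R]$. Its repair is feasible for $[M^*]$, and the repaired profit $\hat Z$ satisfies*

$$
Z^*-\hat Z\le Z_R-\hat Z=\sum_kc_k(\alpha_k-\hat\alpha_k)\le\sum_{\ell\text{ active}}\big[G_\ell(x^+_\ell)-G_\ell(x_\ell)\big]+\sum_{k\text{ split}}c_k.\tag{7}
$$

*The right-hand side has at most $2r$ terms. If each is at most $\varepsilon/(2r)$, the repair is within $\varepsilon$ of the global optimum. In the vertiport model, these are at most $2B^2$ conditions, for any number of markets.*

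To recover the WJV guarantee, consider the generic model. There $S_k$ is convex, and $[M_R]$ is their piecewise constant relaxation with share breakpoints $f(x^\pm_k)$. Since $f(x_k)\ge f(x^-_k)$, the equality in (7) bounds the gap by $\sum_kc_k\max\{0,\alpha_k-f(x^-_k)\}$. This gives their theorem with $K=1/C$. We use the share $\min\{\alpha_k,f(\tilde\tau_k)\}$ where they write $f(\tilde\tau_k)$, because the latter may exceed the assigned flow.

### 5.4. Solution Algorithm and Convergence

**Algorithm 1.** Start with one cell per link and $\mathcal E=\emptyset$. Repeat the following steps.

1. Find a basic optimal solution of $[M_R]$, repair it, and update the best feasible solution.
2. Stop if $Z_R$ exceeds the best feasible profit by at most $\varepsilon$.
3. Cut each selected cell of weight above $\varepsilon/(4r)$ into two cells of equal weight.
4. Add to $\mathcal E$ each split market with $c_k>\varepsilon/(4r)$.

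**Theorem 2.** *Under the assumptions of Section 4, let $\varepsilon=\eta C$ with $0<\eta\le1$, and let $R=2(C+V)/\varepsilon$.*

*(i) Algorithm 1 returns a feasible solution within $\varepsilon$ of $Z^*$ after at most $1+\min\{2R\log_2(2R+2),\,4rR\}$ iterations.*

*(ii) At all times, each link has at most $8r/\eta$ cells, and $|\mathcal E|\le4r/\eta$.*

For vertiports, this gives

$$R\le\frac{2(1+|\mathcal N|^2|\mathcal S|)}\eta,\qquad A\le\frac{8B^2|\mathcal N|^2|\mathcal S|}\eta,\qquad|\mathcal E|\le\frac{4B^2}\eta .$$

By Proposition 2, only the continuous part of the relaxed model grows with $m$. None of these bounds depends on the steepness of demand.

In the generic model, Step 3 inserts the midpoint of the selected share interval. Since $V\le C$, at most $1+(8/\eta)\log_2(2+8/\eta)$ iterations are needed, whatever $m$ is. The same proof covers the WJV midpoint rule, which cuts every selected cell. The logarithm cannot be dropped for either rule.

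**Proposition 3.** *Let $m\ge4$ be a power of two and let $\eta=1/(2m)$. There is an instance of the generic model, with linear $f$, on which Algorithm 1 and the midpoint rule both take at least $\frac1{4\eta}\log_2\frac1{2\eta}$ iterations.*

Thus an $O(1/\varepsilon)$ rate for the midpoint rule on the generic model must have a constant that depends on $m$.

## 6. Computational Complexity

Iteration counts omit the cost of solving $[M_R]$. We now include it for the vertiport model with rational data of encoding length $L$. Call a market *large* if $c_k>\eta C/(8B^2)$. The number $h$ of large markets is at most $8B^2/\eta$.

**Theorem 3.** *For MNL or DRO demand and $0<\eta\le1$, a feasible plan and an upper bound on $Z^*$ that differ by at most $\eta C$ can be computed in time*

$$(1+|\mathcal N|H|\mathcal S|)^B\,\big(16B^2/\eta\big)^{B^2}\,(B^2+1)^h\,\operatorname{poly}(L,1/\eta),$$

*where the degree of the polynomial is an absolute constant.*

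For fixed $B$ and $\eta$, this is polynomial time on every instance. For fixed $B$ and $h=0$, it is also polynomial in $1/\eta$, with exponent $B^2+O(1)$. One might hope for an exponent linear in $B$, since (1) has only $O(B)$ constraints. The next result rules this out for all algorithms, whether or not they discretize.

**Theorem 4.** *Assume ETH. There are constants $c>0$ and $B_0$ such that, for every fixed $B\ge B_0$ and either demand function, no algorithm finds a feasible plan within $\eta C$ of the optimum in time $O((L/\eta)^{cB^2})$. This holds even when $|\mathcal N|\le B$, ground times form a metric, and $h=0$.*

The hard instances have steep demand curves: $b$ or $1/\sigma_k$ grows polynomially with $1/\eta$.

## 7. Managerial Insights

Demand resolution and network size have different computational costs. Adding zones enlarges linear programs but leaves our bound on the number of integer variables unchanged. Adding vertiports raises the worst-case exponent of accuracy quadratically.

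Inequality (7) also explains a remaining gap. It attributes the gap to specific routes whose service levels are coarsely resolved and to a short list of markets whose routing is unsettled.

## 8. Conclusion

The optimality guarantee of adaptive discretization does not require a fine grid for every O-D pair. Refining shared links and a few markets suffices. When no market is large, the resulting exponent of accuracy is optimal up to a constant factor under ETH.

These are worst-case results with an additive tolerance. We report no experiments and claim no speedup on the WJV instances. For fixed $m$ and smooth demand, piecewise linear relaxations have a better dependence on $\eta$ in their number of breakpoints. We leave open whether the factor $(B^2+1)^h$ in Theorem 3 can be removed.

## Appendix. Proofs

### A.1. A Family of Instances and Proof of Proposition 1

Take $\nu$ western and $\nu$ eastern vertiports, and call the $\nu^2$ eastbound routes *grid links*. Fix an integer $M\ge1$. A *requirement* is a nonempty set of grid links with a common departure vertiport or a common arrival vertiport, together with a threshold $a_\ell\in\{1,\dots,M\}$ for each of its links.

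**Lemma 1.** *Let $0<\Delta\le1/16$, $0<\zeta\le1/4$, and $0<\varepsilon_0\le1/10$. Suppose that each market has a given demand, fare, and requirement. For either demand function, the remaining data can be chosen, with metric ground times, so that the following hold.*

*(a) Profit equals $\sum_kc_k\alpha_k-\sum_{i,j}\chi_{ij}$.*

*(b) With all vertiports open, (1) can be satisfied for any flows that lie in $[0,M]$ on grid links and vanish elsewhere.*

*(c) If $\ell$ belongs to the requirement of market $k$, its trip time is a constant plus $1/(\chi_\ell+\varepsilon_0)$. Moreover, $g_{k\ell}\ge1-\zeta$ for $\chi_\ell\ge a_\ell$, and $g_{k\ell}\le\zeta$ for $\chi_\ell\le a_\ell-2\Delta$. On every other link, $g_{k\ell}\le\zeta$.*

**Proof.** Use $n=2$, the single reliability level $1/2$, and flying times equal to 8. Set all supply costs and all ground fares to or from vertiports to zero, and set $c^P=2$. Then $e_{kij}=D_k$, which proves (a).

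For (b), return every aircraft empty along its route. Then $\sum_jt^f_{ij}v_{ij}\le2\nu M$ at each vertiport. The values $b^{\rm dpt}/b^{\rm chg}=1/(2\nu M)$, $Q_i=2\nu M+4$, and $\Gamma=\sum_iQ_i$ satisfy (1).

For (c), give each market its own western origin $o$ and eastern destination $d$. Ground times between the two sides are 36. Let $\delta_\ell=1/(a_\ell-\Delta+\varepsilon_0)\in(0,2)$.

- If the requirement has a common departure $i$, set $t^g_{oi}=8$, and set $t^g_{jd}=12-2\delta_\ell$ for each of its links $\ell=(i,j)$.
- Otherwise it has a common arrival $j$. Set $t^g_{jd}=8$, and set $t^g_{oi}=10-\delta_\ell$ for each of its links $\ell=(i,j)$.

All times are symmetric, and all remaining times between distinct sites on one side are 16. Times within a side lie in $[8,16]$, so the triangle inequality holds.

By (2), a grid link takes $22+t^g_{oi}+t^g_{jd}/2+1/(\chi_\ell+\varepsilon_0)$. On a link of the requirement, this equals $36+1/(\chi_\ell+\varepsilon_0)-\delta_\ell$. On any other grid link, it is at least 38. A route that departs in the east takes at least $36+4$, and a route within the west takes at least $8+22+18$.

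Let $\xi=\Delta/(M+1)^2$. On a link of the requirement, the time is at most $36-\xi$ when $\chi_\ell\ge a_\ell$. It is at least $36+\xi$ when $\chi_\ell\le a_\ell-2\Delta$. For MNL, take $q_{od}=p_k$ and $b=1/(\zeta\xi)$. For DRO, take $\mu_k=0$ and $\sigma_k=\zeta\xi/36$. In both cases, $F_k(36-\xi)\ge1-\zeta$ and $F_k(36+\xi)\le\zeta$. ∎

**Proof of Proposition 1.** Apply Lemma 1 with $\nu=1$, $M=4$, $\Delta=1/16$, $\zeta=1/32$, and $\varepsilon_0=1/10$. Take $m$ markets with demand $1/m$ and fare 4, and one market with demand 4 and fare 0. All have threshold 4 on the single grid link. Thus $C=4$.

If the flow on that link exceeds $4-1/8$, profit is at most $1/8$. Otherwise every share is at most $1/32$, and revenue is at most $1/8$. Hence $Z^*\le1/8$.

Let $T(\chi)$ be the trip time on the link. Flows 0 and 4 are both feasible, so every relaxed set contains $(T(4),31/32)$, $(T(0),0)$, and $(T(1),0)$. Also,

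$$\frac{T(1)-T(4)}{T(0)-T(4)}\le\frac{\varepsilon_0}{1+\varepsilon_0}=\frac1{11}.$$

Since $\frac{10}{11}\cdot\frac{31}{32}>\frac78$, a convex relaxed set contains $(T(1),7/8)$.

Suppose that at least $m/2$ paying markets have convex sets. Assign all paying markets fully to the link, so that $\chi=1$. Give share $7/8$ to those with convex sets and share 0 to all other markets. The relaxed profit is at least $7/4-1=3/4>Z^*+C/8$. ∎

### A.2. Proof of Proposition 2

Both models are finite unions of compact problems, so their optima are attained.

(i) Given a feasible solution of $[M^*]$, select cells containing the values $x_\ell$. Monotonicity gives $(\alpha_k,\pi_k)\in S_k$ for every $k$.

(ii) Introduce a binary variable $\beta_{\ell I}$ for each cell $I=[x_I^-,x_I^+]$ of link $\ell$, and impose

$$\sum_I\beta_{\ell I}=w_\ell,\qquad(1-w_\ell)\underline x_\ell+\sum_Ix_I^-\beta_{\ell I}\le x_\ell\le(1-w_\ell)\overline x_\ell+\sum_Ix_I^+\beta_{\ell I}.$$

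Let $\Theta_k$ consist of 0 and all values $g_{k\ell}(x_I^+)$, so that $|\Theta_k|\le A+1$. For $\theta\in\Theta_k$, introduce nonnegative variables $\lambda_{k\theta}$, $\alpha_{k\theta}$, and $\pi_{k\ell\theta}$, subject to

$$
\begin{gathered}
\sum_\theta\lambda_{k\theta}=1,\qquad\pi_{k\ell\theta}\le\lambda_{k\theta},\qquad\pi_{k\ell\theta}\le\sum_{I:\,g_{k\ell}(x_I^+)\ge\theta}\beta_{\ell I},\\
\alpha_{k\theta}\le\theta\lambda_{k\theta},\qquad\alpha_{k\theta}\le\sum_\ell\pi_{k\ell\theta}.
\end{gathered}\tag{8}
$$

Set $\alpha_k=\sum_\theta\alpha_{k\theta}$ and $\pi_{k\ell}=\sum_\theta\pi_{k\ell\theta}$.

Fix $\beta$. Let $S_{k\theta}$ be the polytope defined by (5), by $\alpha_k\le\theta$, and by $\pi_{k\ell}=0$ for each active link with $g_{k\ell}(x^+_\ell)<\theta$. Each $S_{k\theta}$ lies in $S_k$. Conversely, a point of $S_k$ lies in $S_{k\theta}$ when $\theta$ is the least value of $g_{k\ell}(x^+_\ell)$ on the support of $\pi_k$, or $\theta=0$ if the support is empty. Thus $S_k=\bigcup_\theta S_{k\theta}$.

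System (8) says exactly that the $\theta$-th summand belongs to $\lambda_{k\theta}S_{k\theta}$. It therefore describes $\operatorname{conv}S_k$, and it describes $S_k$ when $\lambda_k$ must be a unit vector.

For $k\in\mathcal E$, give the elements of $\Theta_k$ distinct binary codes of length $\lceil\log_2(A+1)\rceil$. Require the $\lambda_k$-weighted average of the codes to be binary. The codes are distinct vertices of a cube, so this holds exactly when $\lambda_k$ is a unit vector.

(iii) In an optimal solution, fix $(w,x,\chi,u,\beta)$ and all variables of exact markets. Each remaining market ranges over the polytope $P_k$ defined by (8). Every point of $P_k$ is a convex combination of points of $P_k$ with unit $\lambda_k$. Hence each vertex of $P_k$ has unit $\lambda_k$ and maps into $S_k$.

These polytopes are coupled only by the flow equations of the active links, of which there are at most $r$. Take an optimal vertex of the resulting linear program. Suppose that $r+1$ markets are not at vertices of their polytopes. Each has a nonzero direction in which it can move both ways. Some nontrivial combination of these $r+1$ directions preserves the flow equations, which contradicts the choice of a vertex. So at most $r$ markets are split. ∎

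### A.3. Proof of Theorem 1

The repair leaves (4) unchanged. It preserves (5) because $0\le\hat\alpha_k\le\alpha_k$, and it satisfies (6) by definition. Only revenue changes, which gives the equality in (7). The first inequality is Proposition 2(i).

A split market loses at most $c_k$, since $\alpha_k\le1$ on $\operatorname{conv}S_k$. Now let $k$ be a market that is not split and has $\hat\alpha_k<\alpha_k$. Then $\hat\alpha_k=g_{k\ell}(x_\ell)$ for some link with $\pi_{k\ell}>0$. This link is active, and membership in $S_k$ gives

$$c_k(\alpha_k-\hat\alpha_k)\le c_k\big[g_{k\ell}(x^+_\ell)-g_{k\ell}(x_\ell)\big].$$

Charge this amount to $\ell$. The bracket is nonnegative for every market that may use $\ell$. The total charge to $\ell$ is therefore at most $G_\ell(x^+_\ell)-G_\ell(x_\ell)$, which proves (7). There are at most $r$ active links and at most $r$ split markets. ∎

### A.4. Proof of Theorem 2

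Step 3 is well defined because $G_\ell$ is continuous.

(ii) Every cell created by a cut has weight above $\varepsilon/(8r)$, and the weights on link $\ell$ sum to $V_\ell$. The link thus has at most $\max\{1,8rV_\ell/\varepsilon\}\le8r/\eta$ cells. Each exact market has $c_k>\varepsilon/(4r)$, so $|\mathcal E|\le4r/\eta$.

(i) The stopping rule is valid because $Z_R\ge Z^*$. Suppose that the first $T\ge1$ iterations do not stop. By (7), in each of them the weights of the selected cells and the values $c_k$ of the split markets sum to more than $\varepsilon$. The terms that trigger no refinement contribute at most $2r\cdot\varepsilon/(4r)=\varepsilon/2$. So the terms that trigger a refinement sum to more than $\varepsilon/2$.

In particular, each such iteration makes a refinement. There are at most $8rV/\varepsilon$ cuts and at most $4rC/\varepsilon$ additions to $\mathcal E$. Hence $T\le4rR$.

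For the other bound, we add the refined terms over all $T$ iterations. An exact market is never split, so the markets contribute at most $C$.

On a link with $V_\ell>0$, the cell weights divided by $V_\ell$ form a probability vector. Halving an entry $y$ raises its base-two entropy by exactly $y$. The entropy starts at zero, and there are at most $T+1$ cells after $T$ iterations. The cells cut on this link therefore have total weight at most $V_\ell\log_2(T+1)$. It follows that

$$T\varepsilon/2<C+V\log_2(T+1)\le(C+V)\log_2(T+1),$$

so $T/\log_2(T+1)<R$.

The function $t/\log_2(t+1)$ is increasing for $t>0$. The number $t_0=2R\log_2(2R+2)$ satisfies $t_0+1\le(2R+2)^2$, so $t_0/\log_2(t_0+1)\ge R$. Thus $T<t_0$. This entropy argument also applies when every selected cell is cut. ∎

### A.5. Proof of Proposition 3

Let $c_k=1/m$ and $f(x)=x$ on $[0,1]$, so that $C=1$ and $\varepsilon=1/(2m)$. The tractable part is a finite list of *plans*. Each plan fixes $x$, a cost, and an upper bound on each share.

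Plan 0 has $x=0$, share bounds equal to 1, and cost $1-2/m$.

For each level $j=1,\dots,\log_2m$, divide the markets into $m/2^j$ groups of size $2^j$. Create one plan for each group and each of the $2^{j-1}$ dyadic intervals $[a,a']\subseteq[1/2,1]$ of length $2^{-j}$. Markets in the group have $x_k=a$ and share bound $a'$. All others have $x_k=0$ and share bound 0.

Number these plans $t=1,\dots,(m/2)\log_2m$ in order of level, and choose $1/(4m)>s_1>s_2>\dots>0$. Plan $t$ costs $2^ja/m-s_t$. Its true optimal profit is $s_t$, so $Z^*=s_1$.

Initially, plan 0 has relaxed value $2/m$, and plan $t$ has relaxed value $1/m+s_t$. Plan 0 is selected, and every interval $[0,1]$ is halved. From then on, its relaxed value is at most $2/m-1/2\le0$.

We show by induction that plans $1,2,\dots$ are selected in order, and that within $[1/2,1]$ each causes only its own interval to be cut, for its own group.

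For a plan $t$ that has not been selected, its interval lies inside one cell of every market in its group. Its relaxed value is thus still $1/m+s_t$. For a plan already selected, its interval has been halved, so its relaxed value is at most $1/(2m)+s_1<1/m$. The first unselected plan is therefore the unique optimal plan.

All earlier levels have been processed, so this plan's interval is a cell of each market in its group. That cell must be selected to attain the optimum. Its weight is at least $1/m^2>\varepsilon/(4m)$, so it is cut. The other markets select cells inside $[0,1/2]$. This completes the induction.

In each of these iterations, $Z_R-Z^*>3/(4m)>\varepsilon$. The algorithm therefore takes at least $(m/2)\log_2m$ iterations. ∎

### A.6. Proof of Theorem 3

We first pass to rational arithmetic. Each $g=g_{k\ell}$ has Lipschitz constant at most $2^{\operatorname{poly}(L)}$ and can be evaluated to any given number of bits in polynomial time. Binary search therefore finds $O(1/\eta)$ rational points $x_0<x_1<\cdots$ that span its domain, with $g$ rising by at most $\eta/6$ between neighbors.

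Put $x_{-1}=x_0$. Choose nonnegative, nondecreasing rational values

$$\hat g(x_j)\in[g(x_{j-1})-\eta/6,\ g(x_{j-1})],$$

for example as running maxima of lower estimates, and interpolate linearly. On $[x_j,x_{j+1}]$, we have $g(x_{j+1})-\eta/2\le\hat g\le g(x_j)$. Hence $g-\eta/2\le\hat g\le g$ everywhere.

A plan that is feasible for the functions $\hat g$ is feasible for the original model. Conversely, replacing each $\alpha_k$ by $\max\{0,\alpha_k-\eta/2\}$ makes an original plan feasible for $\hat g$, at a loss of at most $\eta C/2$. It thus suffices to run Algorithm 1 on $\hat g$ with $\varepsilon=\eta C/2$ and to add $\eta C/2$ to its upper bound.

By Theorem 2, there are polynomially many iterations and at most $16B^2/\eta$ cells per link. Only large markets enter $\mathcal E$. Each breakpoint can be taken as the first point at which a rational piecewise linear function attains a given dyadic fraction of its range. It therefore has polynomial encoding length.

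To solve $[M_R]$, enumerate three sets of choices:

- the open vertiports with their capacities and reliabilities, in at most $(1+|\mathcal N|H|\mathcal S|)^B$ ways;
- one cell for each active link, in at most $(16B^2/\eta)^{B^2}$ ways;
- one polytope $S_{k\theta}$ for each exact market, in at most $(B^2+1)^h$ ways, since only $\theta=0$ and the values $g_{k\ell}(x^+_\ell)$ of the approximating functions on active links are needed.

Each choice leaves a linear program with the single integer variable $\Gamma$. Its value is concave in $\Gamma$ on an interval. It is therefore solved by relaxing $\Gamma$ and then trying the floor and the ceiling of the relaxed value. One more linear program gives a basic solution. Multiplying these counts proves the bound. ∎

### A.7. Proof of Theorem 4

ETH asserts that 3-SAT cannot be solved in time subexponential in the number of variables. By the sparsification lemma of Impagliazzo et al. (2001), it implies that, for some $s_0>0$, formulas with $N$ clauses cannot be decided in time $O(2^{s_0N})$.

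Fix $B\ge4$, and let $\kappa=\lfloor B/4\rfloor$, so that $4\kappa\le B\le7\kappa$. Multiplicative constants below may depend on $B$.

**Step 1: Distributing the formula over a grid.** Divide the $N$ clauses among $\kappa$ columns, with at most $\lceil N/\kappa\rceil$ in each. The *type* of a variable is the set of columns in which it occurs. Distribute the variables of each type as evenly as possible among $\kappa$ rows.

Block $(i,j)$ consists of the variables of row $i$ that occur in column $j$. It has at most $3\lceil N/\kappa\rceil/\kappa+2^\kappa$ variables. Hence there is an integer $M\ge2$, with $M=O(2^{3N/\kappa^2})$, such that $\{1,\dots,M\}$ maps onto the truth assignments of every block. Fix such maps.

The formula is satisfiable exactly when there are values $X_{ij}\in\{1,\dots,M\}$ that avoid two kinds of *forbidden patterns*:

- values of two blocks in one row that disagree on a shared variable;
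- values that falsify a clause, given to the at most three blocks of its column that contain its variables.

There are $O(NM^3)$ patterns.

**Step 2: Expressing the patterns by thresholds.** Use $\nu=2\kappa$ vertiports on each side, and attach an integer $y_\ell\in\{0,\dots,M\}$ to each grid link. A requirement is *met* if $y_\ell\ge a_\ell$ for at least one of its links. In the requirements below, an alternative with threshold $M+1$ is impossible and is deleted. At least one alternative always remains.

Block $(i,j)$ receives the four links from departures $\{2i-1,2i\}$ to arrivals $\{2j-1,2j\}$. Its *main link* is $(2i-1,2j-1)$. Its *row mate* is $(2i-1,2j)$, and its *column mate* is $(2i,2j-1)$. For each of the four pairs $\ell,\ell'$ in the block that share a vertiport, impose

$$y_\ell\ge a+1\quad\text{or}\quad y_{\ell'}\ge M+1-a,\qquad a=0,\dots,M.$$

Together, these requirements are equivalent to $y_\ell+y_{\ell'}\ge M+1$.

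Let $U=2\kappa^2(M+1)$. If these requirements are met and $\sum_\ell y_\ell\le U$, then every such pair sums to exactly $M+1$. The main link then carries a value $X_{ij}\in\{1,\dots,M\}$, both mates carry $M+1-X_{ij}$, and the fourth link carries $X_{ij}$. Conversely, all values $X_{ij}$ can be represented in this way. In this representation,

$$X_{ij}\ne a\iff y_{\rm main}\ge a+1\ \text{ or }\ y_{\rm mate}\ge M+2-a.$$

Avoiding a pattern is a disjunction of such conditions. Use row mates for a pattern within a row and column mates for a pattern within a column. The links involved then share a vertiport, so the disjunction is a requirement.

We obtain $J=O(NM^3)$ requirements. The formula is satisfiable if and only if all of them can be met with $\sum_\ell y_\ell\le U$.

**Step 3: Building the vertiport instance.** Let $W=U+1$ and $\Lambda=80B^2W$. Apply Lemma 1 with $\Delta=1/(16\kappa^2)$, $\zeta=1/(4JW)$, and $\varepsilon_0=1/10$ to the following markets.

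- For each requirement, take $\Lambda$ paying markets, each with demand $1/(J\Lambda)$ and with its fare chosen so that $c_k=1/(80B^2)$.
- For each grid link, take one market with fare 0, demand $2M$, and threshold 1 on that link alone.

The markets of one requirement are worth $W$ in total, so $C=JW$. Set $\eta=1/(10C)$. Then $c_k\le\eta C/(8B^2)$ for all $k$, so $h=0$.

Suppose that the formula is satisfiable, and take $y$ from Step 2. Open all vertiports. Send each paying market over a link that meets its requirement, with $\alpha_k=\pi_{k\ell}=1-\zeta$. The paying flow on any link is at most $1\le y_\ell$. Raise each link's flow to $y_\ell$ with its zero-fare market, which needs a share of at most $1/2$. By Lemma 1, this plan is feasible, and

$$Z^*\ge C(1-\zeta)-U=C-U-\tfrac14 .$$

Now suppose that the formula is unsatisfiable, and consider any feasible plan. On grid links, define $y_\ell=\min\{M,\lfloor\chi_\ell+2\Delta\rfloor\}$. There are two cases.

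- Some requirement is not met. Then $\chi_\ell<a_\ell-2\Delta$ on all its links, so its markets have shares at most $\zeta$ however they are routed. Profit is at most $C-W+\zeta W\le C-U-\frac34$.
- All requirements are met. Then $\sum_\ell y_\ell\ge U+1$, so the $4\kappa^2$ grid links carry a total flow of at least $U+1-8\kappa^2\Delta=U+\frac12$. Profit is at most $C-U-\frac12$.

A plan within $\eta C=1/10$ of the optimum therefore has profit above $C-U-\frac12$ exactly when the formula is satisfiable.

**Step 4: Counting.** There are $O(NM^4)$ markets and sites, and each number has $O(N)$ bits. Including the full table of ground times, $L=O(N^3M^8)$. Also, $1/\eta=O(NM^4)$. Thus

$$L/\eta=O\big(N^4\,2^{36N/\kappa^2}\big).$$

The instance can be built in time $O((L/\eta)^{c_1})$ for an absolute constant $c_1$. Since $B^2\le49\kappa^2$, an algorithm with running time $O((L/\eta)^{cB^2})$ would decide the formula in time

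$$\operatorname{poly}(N)\,2^{36(49c+c_1/\kappa^2)N}.$$

Choose $c$ small enough and $B_0$ large enough that $36(49c+c_1/\kappa^2)<s_0$ for all $B\ge B_0$. Such an algorithm then contradicts ETH. ∎
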